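# Implicit Differentiation without Invertibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit differentiation estimates the Jacobian of a root $x^\star(\theta)$ of $F(x,\theta)=0$ by solving a linear system at an approximate root $\hat x$. Blondel et al. showed that the error is $O(\|\hat x-x^\star(\theta)\|)$ when $F$ has Lipschitz derivatives and $\partial_1F$ is uniformly invertible. At a singular root, however, their estimate can diverge, and no estimate built from a fixed number of derivatives at $\hat x$ converges in general. In this paper, we recover the linear rate with neither assumption, for semialgebraic and globally subanalytic problems and all parameters outside a lower-dimensional set. We first bound the error at every $\hat x$ in terms of its residual. We then show that, if the solver aims at a small random right-hand side instead of zero, the usual estimate has linear error with high probability, however degenerate the root. For polynomial systems of degree $D$ in $d$ unknowns with a unique root, the constant governing both results does not depend on the coefficients, and its optimal size is $D^{\Theta(d)}$.

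## 1 Introduction

Bi-level optimization, optimization layers and sensitivity analysis all require the derivative of a solution $x^\star(\theta)$ defined by optimality conditions $F(x^\star(\theta),\theta)=0$. Write $A=-\partial_1F$ and $B=\partial_2F$. Given the output $\hat x$ of a solver, implicit differentiation returns $J(\hat x,\theta)=A(\hat x,\theta)^{-1}B(\hat x,\theta)$. Blondel et al. [1, Theorem 1] proved that

$$\|J(\hat x,\theta)-\partial x^\star(\theta)\|\le(\beta\alpha^{-1}+\gamma R\alpha^{-2})\,\|\hat x-x^\star(\theta)\|.\tag{1}$$

Here $\gamma$ and $\beta$ are Lipschitz constants of $A$ and $B$, $R$ bounds $B$, and $\alpha>0$ bounds the singular values of $A$ from below near the root. They named the removal of the differentiability and invertibility conditions as a direction for future work.

The other precision guarantees we know keep some form of **invertibility**. The hypergradient bounds of [2, 3, 4] assume strong convexity or contraction. A Newton preconditioner makes the error quadratic, at regular roots [5]. Nonsmooth problems have been treated under nondegeneracy conditions [6] and for piecewise smooth contractions [7, 8]. Manifolds of minimizers are allowed in [9, 10], provided the Hessian is invertible in the normal directions. For an isolated minimizer, this is again invertibility, so even $\min_x(x-\theta)^4$ is excluded. Deflation [11] handles multiple roots, but replaces $F$ by a larger system involving higher derivatives.

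A second line of work uses **random linear perturbations**, or tilts, to make solutions differentiable [12, 13]. By Sard's theorem, a tilted problem is nondegenerate at almost every parameter [14, Proposition 3.4], [15, Theorem 2.1]. These two results do not compare the tilted Jacobian with the original one. Nor can (1) do so at a singular root, since $\alpha$ vanishes with the tilt. Qualitative convergence of derivatives in definable families is known [16, 17], but we need a rate that also tolerates inexact solves.

Our contributions are the following.

- We prove an error bound that holds at **every approximate solution** where $F$ is differentiable, with no Lipschitz assumption and no assumption on $A$ at the root (Theorem 1).
- We show that a random tilt restores the **linear rate of (1) at arbitrarily degenerate roots**, for any solver that meets a residual tolerance (Theorem 2).
- For polynomial systems, we show that the constant $N$ in these theorems **depends only on degree and dimension**, and that its optimal size is $D^{\Theta(d)}$ (Theorem 3).
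- We give **counterexamples** showing that the tilt, the exceptional parameters and the dependence on the failure probability are needed (§4).

**Notation.** As in [1], $\partial_i$ and $\nabla_i$ act on the $i$-th argument, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ is the operator norm. Absolute values of vectors and matrices, and inequalities between them, are entrywise. We write $\mathbf 1$ for a vector of ones, $e_l$ for a basis vector and $\operatorname{vol}$ for Lebesgue measure.

## 2 Tilted implicit differentiation

### 2.1 General principles

**Tame problems.** Fix a polynomially bounded o-minimal structure on the real field [23], and call its definable sets and maps *tame*. The reader may take this to mean semialgebraic, or globally subanalytic. The first class contains ReLU, soft thresholding and the projections onto polyhedra and the semidefinite cone. The second adds analytic functions restricted to compact boxes, such as the logistic loss. Both are closed under composition.

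Throughout, $\Omega\subset\mathbb R^d\times\mathbb R^n$ and $\Theta\subset\mathbb R^n$ are open, $F:\Omega\to\mathbb R^d$ and $x^\star:\Theta\to\mathbb R^d$ are tame, and $F(x^\star(\theta),\theta)=0$ on $\Theta$. We assume nothing else. If the root is unique, tameness of $x^\star$ follows from that of $F$ and $\Theta$.

**Tilting a root.** Choose a scale $\rho>0$ and draw $u$ uniformly from $[-1,1]^d$. Run a solver on

$$F(x,\theta)=y,\qquad y=\rho u,\tag{2}$$

and return $J(\hat x,\theta)$ at its output. Subtracting the constant $y$ changes neither $A$ nor $B$, so the differentiation code is unchanged.

### 2.2 Examples

**Stationary point condition.** For $F=\nabla_1f$, equation (2) is the optimality condition of $f(x,\theta)-y^\top x$.

**Proximal gradient fixed point.** Let $f(\cdot,\theta)$ be convex and $C^1$, let $g(\cdot,\theta)$ be proper, closed and convex, and set

$$F(x,\theta)=x-\operatorname{prox}_g(x-\nabla_1f(x,\theta),\theta).\tag{3}$$

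With $z=x-y$, equation (2) says that $y-\nabla_1f(z+y,\theta)$ is a subgradient of $g(\cdot,\theta)$ at $z$. Equivalently, $z$ minimizes

$$\phi_y(z)=f(z+y,\theta)-y^\top z+g(z,\theta).\tag{4}$$

This is a composite problem with the same nonsmooth part.

**Current limitations.** Bound (1) remains preferable for well-conditioned smooth problems, and it needs neither tameness nor a generic parameter. Our constants can be exponential in $d$, which is unavoidable for coefficient-free bounds. The tilt is useful only when (2) has solutions near $x^\star(\theta)$. Corollary 1 verifies this for convex problems with a unique minimizer.

## 3 Jacobian precision guarantees

**Definition 1** (after [1]). If $F$ is differentiable at $(x,\theta)$ and $A(x,\theta)$ is invertible, the **Jacobian estimate** is $J(x,\theta)=A(x,\theta)^{-1}B(x,\theta)$.

Below, $\Delta=\hat x-x^\star(\theta)$, and $\hat F,\hat A,\hat B$ are the values of $F,A,B$ at $(\hat x,\theta)$. Our first result needs no tilt. Proofs are in Appendices A and B.

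**Theorem 1.** *There are a constant $N\ge1$ and a tame function $K:\Theta\to[0,\infty]$ with the following properties.*

*(i) For every axis-parallel unit cube $Q\subset\mathbb R^n$ and every $t>0$,*

$$\operatorname{vol}\{\theta\in Q\cap\Theta:K(\theta)>t\}\le nN/t.$$

*In particular, $K$ is finite and continuous outside a set of dimension less than $n$.*

*(ii) Let $K(\theta)<\infty$. Then $x^\star$ is $C^1$ near $\theta$. For every $\hat x$ such that $F$ is differentiable at $(\hat x,\theta)$, there is $V\in\mathbb R^{d\times n}$ with*

$$|V-\partial x^\star(\theta)|\le K(\theta)\,|\Delta|\,\mathbf 1^\top,\qquad|\hat AV-\hat B|\le K(\theta)\,|\hat F|\,\mathbf 1^\top.\tag{5}$$

*If moreover $\hat A$ is invertible, then*

$$\|J(\hat x,\theta)-\partial x^\star(\theta)\|\le\sqrt n\,K(\theta)\left(\|\Delta\|+\|\hat A^{-1}\|_{\rm op}\|\hat F\|\right).\tag{6}$$

If $\|\hat A^{-1}\|_{\rm op}\le1/\alpha$ and $F(\cdot,\theta)$ is $L$-Lipschitz, (6) gives the linear rate with constant $\sqrt nK(\theta)(1+L/\alpha)$. At singular roots, what matters is that $\hat A^{-1}$ multiplies only the **residual**, which can be far smaller than $\Delta$.

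Statement (5) also covers singular $\hat A$ and inexact adjoint solves. For all $v,w\in\mathbb R^d$, the triangle inequality gives

$$\|w^\top\hat B-v^\top\partial x^\star\|\le\|\hat A^\top w-v\|\,\|\partial x^\star\|+\sqrt nK(\theta)\left(\|\hat A^\top w\|\|\Delta\|+\|w\|\|\hat F\|\right).$$

Our main theorem shows that the tilt removes $\hat A^{-1}$ from the bound.

**Theorem 2.** *The pair $(N,K)$ of Theorem 1 can be chosen so that the following holds whenever $K(\theta)<\infty$, $\rho>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $u$, for every $\hat x$ satisfying*

$$\|F(\hat x,\theta)-\rho u\|_\infty\le\delta\rho/N,\tag{7}$$

*the map $F$ is $C^1$ near $(\hat x,\theta)$, the matrix $\hat A$ is invertible, and*

$$\|J(\hat x,\theta)-\partial x^\star(\theta)\|\le\frac{\sqrt n\,NK(\theta)}{\delta}\,\|\hat x-x^\star(\theta)\|.\tag{8}$$

The target in (8) is the Jacobian of the original, untilted problem. The constant is independent of $\rho$, although $\|\hat A^{-1}\|_{\rm op}$ may blow up as $\rho\to0$. The point $\hat x$ may be chosen adversarially within (7), after seeing $u$.

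The constant $N$ measures the algebraic complexity of the problem, not its conditioning.

**Theorem 3.** *In Theorems 1 and 2:*

*(a) One $N$ serves all members of a tame family of problems. For semialgebraic problems, it depends only on $d$, $n$, and the number and degrees of the polynomials describing the graphs of $F$ and $x^\star$.*

*(b) Let $F$ be polynomial of degree at most $D$, with $D\ge2$. Let $\Omega=X\times\Theta$ be a product of open, possibly unbounded, boxes, and let $x^\star(\theta)$ be the only root in $X$. Then one can take $N=D^{cd}$, where $c$ is an absolute constant.*

*(c) For $d\ge2$ and $n=1$, any $N$ valid for all systems in (b) satisfies $N^2\ge(D^{d-1}-1)/8$.*

Specializing to (3) gives guarantees for convex problems without strong convexity; see Corollaries 1 and 2 in Appendix A.

Several ingredients come from earlier work. Lemma 1 is a measure form of Parusiński's inequality for logarithmic derivatives [18]; see [19, Theorem 4]. Its effective version, Lemma 2, is in the spirit of Bernstein inequalities for algebraic functions [20]. Bounding the derivatives of small tame maps by uniform finiteness is used in [16]. The form of (5) follows componentwise error analysis [22, Chapter 7], and estimating tubes around bad inputs is standard in smoothed analysis [21].

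## 4 Worked examples

### 4.1 A degenerate convex quartic

Let $F=\nabla_1f$ with $f(x,\theta)=\frac12(x_1+\theta x_2)^2+\frac14x_2^4$, so that $x^\star\equiv0$. The solution of $F=y$ is $\hat x_2=(y_2-\theta y_1)^{1/3}$, $\hat x_1=y_1-\theta\hat x_2$. Differentiating at fixed $y$ gives

$$J_2(\hat x,\theta)=-\frac{y_1}{3\hat x_2^2}=-\frac{\hat x_1+\theta\hat x_2}{3\hat x_2^2}.$$

At $\hat x=\varepsilon v$, this **diverges** like $1/\varepsilon$ for every $\theta$ and almost every $v$. So the second term of (6) is needed, and randomizing $\hat x$ instead of its residual does not help.

With $y=\rho u$, on the other hand,

$$\lim_{\rho\to0}\frac{|J_2|}{\|\hat x\|}=\frac{|u_1|}{3\sqrt{1+\theta^2}\,|u_2-\theta u_1|}.$$

Let $0<\theta<1/2$ and $\delta\le1/8$. The event $\{|u_1|\ge1/2,\ |u_2-\theta u_1|\le4\delta\}$ has probability $2\delta$, and on it the limit exceeds $1/(27\delta)$. The linear rate and the factor $1/\delta$ in (8) are therefore optimal for this estimate.

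### 4.2 Other local estimates

Pseudo-inverses, damping and higher-order corrections at $\hat x$ cannot replace the tilt.

**Proposition 1.** *Let $k\ge1$, and let $\mathcal J$ be any Borel function of $\hat x$, $\theta$ and the derivatives of $F$ of order at most $k$ at $(\hat x,\theta)$. There is a convex polynomial $f$ on $\mathbb R^2\times\mathbb R$, with a unique minimizer in $x$ for each $\theta$, such that for $F=\nabla_1f$ and almost every $\theta$, $\mathcal J$ does not tend to $\partial x^\star(\theta)$ as $\hat x\to x^\star(\theta)$.*

*Proof.* Take $f=\frac12x_1^2+(x_2-a-b\theta)^{2k+2}$, so that $\partial x^\star=(0,b)$. At $\hat x=(1/j,a+b\theta)$, all derivatives of $F_2$ up to order $k$ vanish. The limit of $\mathcal J_2$ as $j\to\infty$, where it exists, is thus a Borel function $\varphi(a+b\theta,\theta)$. The change of variable $a\mapsto a+b\theta$ shows that $\{(a,b,\theta):\varphi(a+b\theta,\theta)=b\}$ is null. By Fubini's theorem, almost every $(a,b)$ has the required property. ∎

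### 4.3 Exceptional parameters

For $F=x^3-\theta^3$, we have $\partial x^\star=1$ and $J=\theta^2/\hat x^2$. At $\theta=0$, the error equals $1$ for every $\hat x\ne0$. For $\theta\ne0$, letting $\hat x\to\theta$ in (6) gives $K(\theta)\ge1/|\theta|$. Exceptional parameters must therefore be excluded, and the tail $1/t$ in Theorem 1 is optimal.

### 4.4 A variable exponent

For $F=\operatorname{sign}(x)|x|^\theta$ with $\theta>1$, we have $x^\star\equiv0$, $|\hat A^{-1}\hat F|=|\hat x|/\theta$ and $J=-\hat x\log|\hat x|/\theta$. Both (6) and (8) fail at every $\theta$. An o-minimal structure that is not polynomially bounded defines the exponential [24], and hence this $F$. Theorems 1 and 2 thus hold in an o-minimal structure **if and only if** it is polynomially bounded.

## 5 Conclusion

For tame problems and generic parameters, the linear precision of implicit differentiation requires neither invertibility nor smoothness at the root. It suffices that the solver's residual be generic, which a random tilt ensures. We leave open whether randomly initialized gradient descent produces suitable residuals without a tilt.

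# Appendix

## A Jacobian precision proofs

A family of sets or maps is tame if it is jointly tame with its index. We use the following standard facts [23].

- **(T1)** Sets defined from tame sets by first-order formulas are tame.
- **(T2)** In a tame family of subsets of $\mathbb R$, the number of connected components is uniformly bounded.
- **(T3)** A tame family of nonempty sets has a tame selection.
- **(T4)** A tame subset of $\mathbb R^k$ is null if and only if it has dimension less than $k$. Tame maps do not increase dimension. A tame map on $S\subset\mathbb R^k$ is defined and $C^1$ near every point of $S$ outside a tame null set.
- **(T5)** A tame function on $(0,\infty)$ grows at most polynomially at infinity. If it tends to $0$ at $0$, it is $O(\rho^q)$ there for some $q>0$.

For a real function $g$ on a subset of $\mathbb R$, define

$$L(g,t)=\{s:\ g\text{ is defined and }C^1\text{ near }s,\ \ |g'(s)|>t|g(s)|\}.$$

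**Lemma 1.** *For a tame family $(g_a)$, there is $N_1$ such that $\operatorname{vol}L(g_a,t)\le N_1/t$ for all $a$ and $t>0$.*

*Proof.* Zeros of $g_a$ in $L(g_a,t)$ are simple, hence finite in number. Removing them leaves an open set $L'_{a,t}$, made of at most $M_1$ intervals by (T2). On each interval, $g_a'/g_a$ has constant sign and absolute value above $t$. So if $[s,s']\subset L'_{a,t}$ and $t(s'-s)=T$, then

$$\max\{|g_a(s)/g_a(s')|,\ |g_a(s')/g_a(s)|\}\ge \exp(T).$$

Suppose that such tuples $(a,t,s,s')$ exist for every $T>0$. The infimum of the left side over them is then a finite tame function of $T$ that is at least $\exp(T)$, contradicting (T5). Hence no tuple exists for some $T_0>0$, and every interval has length at most $T_0/t$. Take $N_1=M_1T_0$. ∎

Both theorems reduce to a statement about one scalar parameter. Let $G$ map an open subset of $\mathbb R^d\times\mathbb R$ to $\mathbb R^d$, and let $c$ map an open subset of $\mathbb R$ to $\mathbb R^d$. We do **not** require $c(s)$ to be a root of $G(\cdot,s)$. Call $x$ a *$t$-witness at $s$* if $c$ is $C^1$ near $s$, $G$ is differentiable at $(x,s)$, and no $v\in\mathbb R^d$ satisfies both

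$$|v-c'(s)|\le t|x-c(s)|,\qquad|\partial_1G(x,s)v+\partial_2G(x,s)|\le t|G(x,s)|.\tag{9}$$

**Proposition 2.** *For a tame family of pairs $(G,c)$, there is $N_0>0$ such that, for every member and every $t>0$, the set $E$ of those $s$ having a $t$-witness satisfies $\operatorname{vol}E\le N_0/t$.*

*Proof.* By (T1) and (T3), choose a witness $x(s)$ for $s\in E$, jointly tame in $s$, $t$ and the index of the family. By (T4), $x(\cdot)$ is defined and $C^1$ near all but finitely many $s\in E$. Put $\Delta(s)=x(s)-c(s)$ and $r(s)=G(x(s),s)$. At such an $s$, the vector $v=x'(s)$ satisfies

$$v-c'(s)=\Delta'(s),\qquad\partial_1G\,v+\partial_2G=r'(s).$$

Since $v$ violates (9), some $i$ has $|\Delta_i'|>t|\Delta_i|$ or $|r_i'|>t|r_i|$. Thus, up to a finite set,

$$E\subset\bigcup_{i=1}^d\big(L(\Delta_i,t)\cup L(r_i,t)\big).\tag{10}$$

These functions form a tame family whose index includes $t$. Lemma 1 gives the claim with $N_0=2dN_1$. ∎

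**Proof of Theorem 1.** Let $S\subset\Omega$ be the null set of points near which $F$ is not $C^1$, and let $S_\theta=\{x:(x,\theta)\in S\}$. Let $\Theta_0$ consist of the $\theta$ such that $S_\theta$ is not null or $x^\star$ is not $C^1$ near $\theta$. By (T4) and Fubini's theorem, $\Theta_0$ is tame and null.

Set $K=\infty$ on $\Theta_0$. Elsewhere, let $K(\theta)$ be the infimum of the $t>0$ such that (5), with $t$ in place of $K(\theta)$, is solvable at every $\hat x$ where $F$ is differentiable. This function is tame. If $K(\theta)<\infty$ and $\hat x$ is fixed, the solutions stay bounded as $t\downarrow K(\theta)$, and any limit point satisfies (5).

Suppose that $\theta\notin\Theta_0$ and $K(\theta)>t$. The conditions (5) separate over columns, so at level $t$ they fail for some $\hat x$ and some column $j$. Freeze all coordinates of $\theta$ except $s=\theta_j$, and let $(G,c)$ be the corresponding restriction of $(F,x^\star)$. Then $\hat x$ is a $t$-witness at $s$. These restrictions form a tame family. Proposition 2, Fubini's theorem and a union bound over $j$ give the estimate in (i) for any $N\ge N_0$. In particular $\{K=\infty\}$ is null, and (T4) gives the rest of (i).

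Finally, $J-\partial x^\star=(V-\partial x^\star)+\hat A^{-1}(\hat B-\hat AV)$. Taking norms gives (6). Taking absolute values gives

$$|J(\hat x,\theta)-\partial x^\star(\theta)|\le K(\theta)\left(|\Delta|+|\hat A^{-1}|\,|\hat F|\right)\mathbf 1^\top,\tag{11}$$

which we use next. ∎

**Proof of Theorem 2.** We apply Proposition 2 again, now with a coordinate of the tilt as the parameter. Fix $\theta$ with $K(\theta)<\infty$, and $\rho,t>0$. Call $x$ *regular* if $x\notin S_\theta$ and $A(x,\theta)$ is invertible. Call it *good* if in addition

$$\rho\,|A(x,\theta)^{-1}|\le t\,|x-x^\star(\theta)|\,\mathbf 1^\top.\tag{12}$$

Let $Y_0=\{F(x,\theta)/\rho:(x,\theta)\in\Omega,\ x\text{ is not good}\}$.

*Exact solves.* The image of $S_\theta$ under $F(\cdot,\theta)$ is null by (T4). The image of the other irregular points is null by Sard's theorem.

Now suppose that $F(x,\theta)=\rho u$, where $x$ is regular and column $l$ of (12) fails. Freeze all coordinates of $u$ except $s=u_l$, and set

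$$G(\cdot,s)=F(\cdot,\theta)-\rho u,\qquad c\equiv x^\star(\theta).$$

Since $G(x,s)=0$, the second condition in (9) forces $v=-\rho A(x,\theta)^{-1}e_l$. This vector violates the first condition, so $x$ is a $t$-witness at $s$.

These pairs form a tame family indexed by $\theta$, $\rho$, $l$ and the frozen coordinates. Enlarge $N_0$ to cover it. As $u_l$ has density $1/2$, a union bound over $l$ gives

$$\Pr(u\in Y_0)\le dN_0/(2t).$$

*Inexact solves.* For $\eta>0$, define $Y_l=Y_{l-1}+[-\eta,\eta]e_l$ for $l=1,\dots,d$. By (T2), each line parallel to $e_l$ meets $Y_{l-1}$ in at most $M$ components, with $M$ independent of the line and of $l,\theta,\rho,t,\eta$. On such a line, passing to $Y_l$ adds length at most $2M\eta$. Therefore

$$\Pr(u\in Y_d)\le dN_0/(2t)+dM\eta.$$

*Conclusion.* Take

$$N=\max\{1+2d^2N_0,\ 2dM\},\qquad t=dN_0/\delta,\qquad\eta=\delta/N.\tag{13}$$

Then $\Pr(u\in Y_d)\le\delta$. Let $u\notin Y_d$ and let $\hat x$ satisfy (7). Since $Y_d=Y_0+[-\eta,\eta]^d$, we have $\hat F/\rho\notin Y_0$, so $\hat x$ is good. Also $|\hat F|\le2\rho\mathbf 1$, so (12) gives $|\hat A^{-1}||\hat F|\le2dt|\Delta|$. Substituting in (11), and using $1+2dt\le N/\delta$, proves (8). ∎

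**Proof of Theorem 3(a).** The constants $N_0$ and $M$ come from tame families. These stay tame when the index of the problem is added to their indices. Semialgebraic problems described by a given number of polynomials of given degrees form finitely many semialgebraic families, indexed by the coefficients. ∎

We now turn to convex problems. For fixed $\theta$, let

$$\omega(\rho)=\sup\{\|x-x^\star(\theta)\|:\|F(x,\theta)\|_\infty\le\rho\}.$$

This is the accuracy on the solution itself that a residual tolerance $\rho$ guarantees.

**Corollary 1** (Proximal gradient fixed point). *Let $F$ be given by (3) and be tame on an open set $\Omega$ containing the graph of $x^\star$. Suppose that $K(\theta)<\infty$ and that $x^\star(\theta)$ is the unique minimizer of $f(\cdot,\theta)+g(\cdot,\theta)$. Then $\omega(\rho)=O(\rho^q)$ for some $q>0$. For all small $\rho$, equation (2) is solvable for every $u$, and with probability at least $1-\delta$ every $\hat x$ satisfying (7) obeys*

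$$\|J(\hat x,\theta)-\partial x^\star(\theta)\|\le\sqrt n\,NK(\theta)\,\omega(2\rho)/\delta.$$

*Proof.* Fix $r>0$ and recall (4). By uniqueness and lower semicontinuity, the infimum of $\phi_0$ on the sphere of radius $r$ about $x^\star$ exceeds $\phi_0(x^\star)$. The perturbation $f(z+y,\theta)-f(z,\theta)-y^\top z$ tends to $0$ uniformly on the ball as $y\to0$. The same strict inequality therefore holds for $\phi_y$ when $y$ is small. By convexity, $\phi_y$ then has minimizers, and all lie in the ball.

This proves solvability and $\omega(\rho)\to0$. For small $\rho$, all points concerned lie in $\Omega$, so $\omega$ is tame near $0$ and (T5) applies. The bound follows from (8), since (7) implies $\|\Delta\|\le\omega(2\rho)$. ∎

For smooth objectives and exact tilted solves, the factor $N/\delta$ can be replaced by a polynomial in $d$, in expectation.

**Corollary 2** (Stationary point condition). *In Corollary 1, suppose that $g=0$ and that $f(\cdot,\theta)$ is $C^2$. For small $\rho$, the solution $\hat x$ of (2) is almost surely unique, and*

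$$\mathbb E\|J(\hat x,\theta)-\partial x^\star(\theta)\|\le\sqrt n\,K(\theta)\,(1+d^{3/2})\,\omega(\rho).$$

*Proof.* As shown in the proof of Theorem 2, for almost every $y$ all solutions of (2) are regular. The solution set is then convex and discrete, so it is a single point $x(y)$. By the inverse function theorem, $x(\cdot)$ is $C^1$ near $y$, with Jacobian $H^{-1}$, where $H=\nabla_1^2f(x(y),\theta)$ is positive definite.

Monotonicity of $\nabla_1f$ makes $x_i(y)$ nondecreasing in $y_i$, with values in an interval of length $2\omega(\rho)$. Integrating its derivative over $y_i\in[-\rho,\rho]$ gives $\mathbb E(H^{-1})_{ii}\le\omega(\rho)/\rho$. Hence $\mathbb E\|H^{-1}\|_{\rm op}\le\mathbb E\operatorname{tr}H^{-1}\le d\,\omega(\rho)/\rho$. Insert this and $\|\hat F\|\le\sqrt d\rho$ in (6). ∎

## B The polynomial case

Constants in $O(\cdot)$ are now absolute. We use the following case of effective quantifier elimination [25, Theorem 14.16].

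**(QE)** Let $\ell\le4$ and $D\ge2$. Suppose a subset of $\mathbb R^{\ell+k}$ is described by a Boolean combination of sign conditions on $m$ polynomials of degree at most $D$. Then its projection to $\mathbb R^\ell$ is described in the same way by $(mD)^{O(k)}$ polynomials of degree $D^{O(k)}$.

We first give effective versions of Lemma 1 and of (T3).

**Lemma 2.** *Let $g$ be semialgebraic, with $P(s,g(s))=0$ for a nonzero polynomial $P$ of degree at most $m$. Then $\operatorname{vol}L(g,t)\le64m^5\log(4m)/t$.*

*Proof.* It suffices to consider $s_0\in L(g,t)$ with $g(s_0)\ne0$. We may therefore assume that $P(s,w)=\sum_ja_j(s)w^j$ is squarefree, is not divisible by $w$, and has positive degree in $w$. Let $Z\subset\mathbb C$ collect the zeros of its discriminant in $w$ and of all nonzero $a_j$. It has at most $2m^2+m(m+1)\le4m^2$ points.

Let $0<R\le\operatorname{dist}(s_0,Z)$. On the open disc of radius $R$ about $s_0$, the roots of $P(z,\cdot)$ are distinct, nonzero and holomorphic. One of them extends the germ of $g$ at $s_0$, and we also call it $g$. For $|z-s_0|\le R/(2m)$, factoring each nonzero $a_j$ gives

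$$\tfrac12\le\left(1-\tfrac1{2m}\right)^m\le|a_j(z)/a_j(s_0)|\le\left(1+\tfrac1{2m}\right)^m\le2.$$

The terms $a_j(z)g(z)^j$ sum to zero, so the largest is at most $m$ times the second largest in modulus. Their indices $i\ne j$ thus satisfy

$$\Big|(i-j)\log|g(z)|+\log|a_i(s_0)/a_j(s_0)|\Big|\le\log(4m).$$

On the smaller disc, the range of $\log|g|$ is therefore covered by $m^2$ intervals of length $2\log(4m)$. This range is connected, so its length is at most $2m^2\log(4m)$.

For a harmonic function on a disc of radius $r$, the gradient at the center is at most $2/r$ times the oscillation. This gives

$$t<|g'(s_0)/g(s_0)|\le8m^3\log(4m)/R.$$

So $s_0$ lies within $8m^3\log(4m)/t$ of $Z$, and the bound follows. ∎

**Lemma 3.** *Let $W\subset\mathbb R\times\mathbb R^k$ be the zero set of a polynomial of degree at most $D$, with $D\ge2$. There is a semialgebraic selection $z(s)\in W_s$, defined for all but finitely many $s$ with $W_s\ne\emptyset$, such that each coordinate satisfies $P_i(s,z_i(s))=0$ for a nonzero polynomial $P_i$ of degree $D^{O(k)}$.*

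*Proof.* For $W_s\ne\emptyset$, the function

$$\psi(s,p)=\max_{z\in W_s}\left(p^\top z-\tfrac12\|z\|^2\right)$$

is finite and convex in $p$, hence differentiable at almost every $p$. By Fubini's theorem and (T4), we can fix $p$ at which it is differentiable for all but finitely many of these $s$. Every maximizer is a subgradient, so for such $s$ the maximizer is unique and equals $z(s)=\nabla_2\psi(s,p)$.

By (QE), the set

$$H_i=\{(s,a,b):\exists z\in W_s,\ (p+ae_i)^\top z-\tfrac12\|z\|^2\ge b\}$$

is described by $D^{O(k)}$ polynomials of degree $D^{O(k)}$. Let $\Gamma_i$ be the set of $(s,w)$ such that

$$\exists b\ (s,0,b)\in H_i\quad\text{and}\quad\forall a,b\ \big[(s,0,b)\in H_i\Rightarrow(s,a,b+aw)\in H_i\big].$$

This says that $w$ is a subgradient at $0$ of $a\mapsto\psi(s,p+ae_i)$. So $\Gamma_i$ is the graph of $z_i$ except over finitely many $s$, and has empty interior.

Each of the two conditions quantifies at most two variables. By (QE), $\Gamma_i$ is again described by $D^{O(k)}$ polynomials of degree $D^{O(k)}$. At each point of $\Gamma_i$, one of the nonzero polynomials among them vanishes, since otherwise the point would be interior. Let $P_i$ be their product. ∎

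**Proof of Theorem 3(b).** By (13), it suffices to bound $N_0$ and $M$ by $D^{O(d)}$.

We use the following encoding. With a new variable $\xi$, the condition $p\ge0$ becomes $p=\xi^2$, and $p>0$ becomes $p\xi^2=1$. The value $|p|$ becomes a variable $\xi\ge0$ with $\xi^2=p^2$. Equations are merged by summing their squares. Each system below has $O(d)$ variables, conditions and absolute values. It therefore becomes one equation of degree $O(D)$ in $O(d)$ variables.

*Bounding $N_0$.* In both uses of Proposition 2, $G$ is a polynomial of degree at most $D$ on a box. The curve $c$ is either its unique root or a constant. Its graph is thus given by $O(d)$ equations and inequalities of degree at most $D$.

System (9) is solvable exactly when $\partial_1G\,c'+\partial_2G$ belongs to the compact convex set

$$\{b-\partial_1G\,a:\ |a|\le t|x-c|,\ |b|\le t|G|\}.$$

By separation, at any $s$ near which $c$ is $C^1$, the point $x$ is a $t$-witness exactly when some $w$ satisfies

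$$w^\top(\partial_1G\,c'+\partial_2G)-t\left(|\partial_1G^\top w|^\top|x-c|+|w|^\top|G|\right)>0.\tag{14}$$

After scaling, we may require $\|\partial_1G^\top w\|\le1$.

To avoid describing $c'$ algebraically, fix $\epsilon,h>0$ and put $q(s)=(c(s+h)-c(s))/h$. Consider the following system in $s,x,x^0,x^1,\Delta,r,w$:

- $(x,s)$ lies in the domain of $G$, $x^0=c(s)$ and $x^1=c(s+h)$;
- $\Delta=x-x^0$, $r=G(x,s)$ and $\|\partial_1G^\top w\|^2\le1$;
- the left side of (14), with $x^0$ in place of $c$ and $(x^1-x^0)/h$ in place of $c'$, is at least $\epsilon$.

Let $W$ be the zero set encoding this system. Let $E_{\epsilon,h}$ consist of the $s\in E$ such that $\|q(s)-c'(s)\|<\epsilon$ and the left side of (14) is at least $2\epsilon$ for some $x,w$ with $\|\partial_1G^\top w\|\le1$.

For $s\in E_{\epsilon,h}$ and $\|\partial_1G^\top w\|\le1$, exchanging $c'$ and $q$ changes the left side of (14) by less than $\epsilon$. Hence $W_s$ is nonempty, and the $x$-component of each of its points is a $t$-witness.

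Apply Lemma 3 to $W$. The argument for (10) applies to the resulting selection on $E_{\epsilon,h}$. Since $\Delta_i$ and $r_i$ are among its coordinates, Lemma 2 gives $\operatorname{vol}E_{\epsilon,h}\le D^{O(d)}/t$, uniformly in $\epsilon$ and $h$. Each $s\in E$ belongs to $E_{\epsilon,h}$ for all small $\epsilon$ and, given $\epsilon$, all small $h$. Fatou's lemma, as $h\to0$ and then $\epsilon\to0$, gives $\operatorname{vol}E\le D^{O(d)}/t$.

*Bounding $M$.* Here $\theta$ is fixed and $S$ is empty. A point $x\in X$ is not good exactly when some $v$ satisfies either $Av=0$ and $\|v\|^2=1$, or, for some $i$ and $l$,

$$Av=\rho e_l,\qquad v_i^2>t^2(x_i-x_i^\star(\theta))^2.$$

The section of any of $Y_0,\dots,Y_d$ by a line is therefore a union of $d^2+1$ projections of zero sets of degree $O(D)$ in $O(d)$ variables. By (QE), it is described by $D^{O(d)}$ univariate polynomials of degree $D^{O(d)}$. Hence $M\le D^{O(d)}$. ∎

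**Proof of Theorem 3(c).** Let $X=\mathbb R^d$, $\Theta=(0,1)$ and $a=\Lambda(1+\theta)$ with $\Lambda>0$. Take

$$F_1=x_1-a,\qquad F_k=x_k-x_{k-1}^D\quad(2\le k\le d).$$

Fix $\rho$, and let $\hat x$ be the exact solution of (2), so that $J=\partial_\theta\hat x$. Suppose that $y_1\ne0$. By induction, $\Delta_k$ is a polynomial in $a$ of degree $D^{k-1}-1$, with leading coefficient $D^{k-1}y_1$. As $\Lambda\to\infty$, the last coordinate dominates, and

$$\frac{\|J-\partial x^\star\|}{\|\Delta\|}\longrightarrow\frac{D^{d-1}-1}{1+\theta}>\frac{D^{d-1}-1}2.$$

Now suppose that $N$ is valid for every $\Lambda$, and draw $\theta$ uniformly from $(0,1)$. Theorem 1 gives $K(\theta)\le2N$ with probability at least $1/2$. By Theorem 2 with $\delta=1/2$, the ratio above is then at most $4N^2$ with probability at least $1/4$ over $(\theta,u)$, for every $\Lambda$. Letting $\Lambda\to\infty$ forces $4N^2\ge(D^{d-1}-1)/2$. ∎
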